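# Product Formulas for the Likelihood of a Preference DAG: Lower Bound, Construction, and Trade-Off

Claude

*Autonomous unpublished manuscript*

A retailer that represents each customer by a directed acyclic graph (DAG) of pairwise preferences needs the likelihood of that DAG under the multinomial logit (MNL) model. This likelihood is #P-hard to compute, so Jagabathula, Mitrofanov, and Vulcano bound it by products of MNL choice probabilities. On $n$ products, their lower bound is within a factor $n!$ of the truth. We determine, to leading order in the exponent, how far formulas of this kind can improve that factor in the worst case.

We allow any *product formula*: a monomial in the MNL weights, divided by positive powers of affine forms with nonnegative coefficients. The formula may have any number of factors and may depend arbitrarily on the DAG, but it is chosen before the weights. We prove that the best worst-case factor is $(n!)^{1-o(1)}$. More generally, for fixed $\alpha\in[0,1]$, the best worst-case factor for sums of $\exp(n^\alpha)$ product formulas is $(n!)^{1-\alpha+o(1)}$.

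Up to any fixed loss in the exponent, the lower bound already holds for two-layer DAGs and nominal utilities of size $O(\log n)$. The hard DAGs are built from dense graphs that split into few induced matchings.

**Key words**: choice models, partial orders, Plackett–Luce model, likelihood bounds, induced matchings

## 1. Introduction

Loyalty programs tell a retailer what each customer bought and what she left on the shelf. To design personalized promotions from such records, Jagabathula et al. (2022), henceforth JMV, summarize each customer by a DAG and fit an MNL model to the collection of DAGs. The likelihood of a DAG is a sum over all rankings consistent with it. JMV replace this sum with a product of $n$ choice probabilities, and they prove that the product is a lower bound.

The product form is convenient because its logarithm is a concave objective of the kind that standard logit software maximizes. JMV show that their bound is asymptotically exact when the weights fall fast enough along the edges of the DAG. For other weights it can be far off, and several repairs suggest themselves. One can rescale the weights in each denominator, change the choice sets, use fractional exponents, or add several products together. On some DAGs, the first repair alone reduces the error from factorial to exponential (Section 2.2.1).

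We show that, in the worst case, none of these repairs improves the leading exponent unless the number of summands is $\exp(n^{\Omega(1)})$. We also find the exponent that each number of summands can achieve.

### 1.1. Summary of the Results and Contribution

The *tightness* of a formula is the smallest factor within which a constant multiple of it bounds the likelihood from below, uniformly in the weights.

- *We prove a lower bound for all sums of product formulas.* Fix $\varepsilon\in(0,1)$, and suppose that $\mu=n/\log(2M)$ is large. On a suitable two-layer DAG, every sum of $M$ product formulas has tightness at least $\mu^{(1-\varepsilon)n}$. This holds even if all nominal utilities are $O(\varepsilon^{-2}\log\mu)$ in absolute value (Proposition 1).

- *We construct formulas with the matching exponent.* For every DAG and $2\le M\le e^n$, some sum of at most $M$ product formulas has tightness at most $(n/\log M)^n\,e^{O(n\log\log n)}$ over all positive weights (Proposition 2).

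- *We conclude that the JMV bound has the optimal worst-case exponent in this class.* Even $\exp(n^{o(1)})$ summands leave a worst-case tightness of $(n!)^{1-o(1)}$. Tightness $e^{O(n)}$ on all DAGs requires $e^{\Omega(n)}$ summands (Corollary 1).

### 1.2. Related Literature

Our work is closest to two papers on partial-order-based choice models. Jagabathula and Vulcano (2018) introduce the product approximation and show that it is exact on forests of rooted trees. JMV prove that it is always a lower bound, obtain an upper bound by deleting edges, and bound the ratio of the two in terms of the weights. With equal weights, the lower bound is the inequality of Björner and Wachs (1989), and exact evaluation is #P-hard (Brightwell and Winkler 1991). These papers analyze particular formulas. We know of no earlier lower bound on the error of all product formulas for this likelihood.

Product formulas also appear in rank-breaking (Azari Soufiani et al. 2014), in the corrections for ties of Breslow (1974) and Efron (1977), and in the training of language models on preference graphs (Liu et al. 2026). Other methods evaluate a likelihood numerically once the weights are known. Examples are the integrals of Ma et al. (2022) and, for equal weights, the algorithms of Dyer et al. (1991) and Kahn and Kim (1995). Our lower bound concerns formulas and does not restrict such algorithms.

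Our proofs borrow several ideas. The hard DAG uses the graphs of Alon et al. (2013). Induced matchings have given lower bounds for sparsifying matchings (Goel et al. 2012), and a related structure has done so for load balancing (Assadi et al. 2024). Lemma A1 exploits the alternating signs of the derivatives of logit demand (McFadden 1981), in the spirit of separations between coverage and submodular functions (Devanur et al. 2013). To pass from one summand to many, we use the block-fixing argument of Göös et al. (2016) and a head-and-tail split as in Diakonikolas et al. (2010). Lemma A3 combines the transfer map of Stanley (1986) with the volume estimate of Kahn and Kim (1995).

## 2. Model Description

This section defines the likelihood and the formulas that we compare with it. It then constructs the DAG used in the lower bound.

### 2.1. Modeling Framework

Let $D$ be a DAG on the products $\mathcal N=\{1,\dots,n\}$, where an edge $(i,j)$ means that $i$ is preferred to $j$. Let $\Psi(i)$ be the set of nodes reachable from $i$, and let $\Theta(j)$ be the set of nodes from which $j$ is reachable. Every node is reachable from itself. A DAG is *two-layer* if it has no directed path with two edges.

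Product $j$ has nominal utility $\beta_j$ and weight $v_j=e^{\beta_j}$. We write $v(S)=\sum_{j\in S}v_j$. Under the MNL (Plackett–Luce) model, the products have independent exponential clocks with rates $v_j$ and are ranked in the order in which the clocks ring. A ranking $\sigma$ therefore has probability
$$\prod_i \frac{v_i}{v(\{j:\sigma(j)\ge\sigma(i)\})}.$$
The likelihood $\lambda_D(v)$ is the probability that the ranking respects every edge of $D$.

The approximation used by JMV is $\tilde\lambda_D(v)=\prod_i v_i/v(\Psi(i))$. It satisfies
$$\tilde\lambda_D\le\lambda_D\le n!\,\tilde\lambda_D. \tag{1}$$
The first inequality is their Proposition 1. For the second, a consistent ranking places all of $\Psi(i)$ weakly after $i$, so its probability is at most $\tilde\lambda_D$.

### 2.2. Product Formulas and Their Tightness

**Definition 1.** A *product formula* is a function
$$F(v)=\kappa\prod_{j}v_j^{p_j}\prod_{k}\ell_k(v)^{-\theta_k},\qquad \ell_k(v)=c_{k0}+\sum_jc_{kj}v_j,$$
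with finitely many nonzero forms $\ell_k$, where $\kappa>0$, $p_j\in\mathbb R$, $\theta_k>0$, and all coefficients $c_{k0},c_{kj}$ are nonnegative. An *$M$-term formula* is a sum of at most $M$ product formulas.

Product formulas include $\tilde\lambda_D$, the JMV upper bound for any fixed choice of deleted edges, and the weighted MNL likelihood of any set of transactions. Fixing some of the weights in a product formula leaves a product formula in the others. The likelihood itself is an $n!$-term formula.

**Definition 2.** The *tightness* of a formula $G$ on a set $\mathcal B$ of weight vectors is
$$R(G,D;\mathcal B)=\frac{\sup_{v\in\mathcal B}\lambda_D(v)/G(v)}{\inf_{v\in\mathcal B}\lambda_D(v)/G(v)}.$$
We set $R_M(n)=\max_D\inf_G R(G,D;\mathbb R^n_{>0})$, where $D$ ranges over DAGs with $n$ nodes and $G$ over $M$-term formulas.

Since $G$ can be rescaled, the definition treats lower and upper bounds alike. In estimation terms, $\log R$ is the worst error that $G$ makes in the log-likelihood ratio of two parameter vectors. By (1), $R_M(n)\le n!$.

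**2.2.1. Illustrative Example.** Let $b$ products each have an edge to one further product of weight $w$. If the $b$ products have unit weights, then
$$\lambda_D=\prod_{a=1}^b\frac{a}{a+w},\qquad \tilde\lambda_D=(1+w)^{-b}. \tag{2}$$
Letting $w\to0$ and $w\to\infty$ shows that $\tilde\lambda_D$ has tightness at least $b!$.

Now consider $F=\prod_{i=1}^b v_i/(v_i+w/b)$ for arbitrary weights. With $\xi$ a standard exponential variable, $\lambda_D=\mathbb E\prod_i(1-e^{-v_i\xi/w})$. The event $\xi\ge b$ gives $\lambda_D\ge e^{-b}F$. The inequality $1-e^{-ya}\le2\max(1,y)\,a/(1+a)$, applied with $y=\xi/b$, gives $\lambda_D\le2^{b+1}F$. So $F$ has tightness at most $2(2e)^b$, and a DAG that is hard for $\tilde\lambda_D$ need not be hard for all product formulas.

### 2.3. Partial Order Construction

A matching in a graph is *induced* if the graph has no other edge between the vertices that the matching covers. We use the following result.

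**Fact** (Alon et al. 2013, Theorem 2.6 of the arXiv version). *For every $\eta>0$ there is an integer $C\ge2$ with the following property. For all large powers $N$ of $C$, some graph with $N$ vertices and $\binom N2-o(N^2)$ edges has its edge set partitioned into at most $N^{1+\eta}$ induced matchings.*

Fix $\eta\in(0,1/15)$. For large $m$, we build a two-layer DAG $D_0$ with $m$ nodes in three phases.

**Phase 0: Choosing the Graph.** Let $N$ be the largest power of $C$ not exceeding $m^{1-\eta}$. Take the graph above, with vertex set $V$ and set of matchings $J$. Add fewer than $N$ empty matchings to $J$ so that $b=(m-|J|)/N$ is an integer. Then $|J|=o(m)$, and hence
$$bN=(1-o(1))m,\qquad \log(N/b)\ge(1-2\eta-o(1))\log m. \tag{3}$$

**Phase 1: Creating the Products.** Create $b$ *roots* for each vertex $x\in V$ and one *sink* for each matching $j\in J$.

**Phase 2: Adding the Edges.** Let $V_j$ be the set of vertices covered by $j$, and let $J_x=\{j:x\in V_j\}$. Draw an edge from every root of $x$ to every sink in $J_x$.

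For $j\in J_s$, let $x(j,s)$ be the vertex matched to $s$ by $j$. The construction has two properties.

- **(P1)** The map $j\mapsto x(j,s)$ is a bijection from $J_s$ onto the neighbors of $s$, because the matchings partition the edges.
- **(P2)** The only neighbor of $s$ in $V_j$ is $x(j,s)$, because the matching $j$ is induced.

## 3. Theoretical Analysis

We state the lower bound first and the matching construction second. Both proofs are in the Appendix.

### 3.1. Lower Bound on the Tightness of Product Formulas

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $\mu_0$ such that the following holds with $A=1+225/\varepsilon^2$. If $\mu=n/\log(2M)\ge\mu_0$, then there is a two-layer DAG $D$ with $n$ nodes such that every $M$-term formula $G$ satisfies*
$$R\big(G,D;[\mu^{-A},\mu^{A}]^n\big)\ \ge\ \mu^{(1-\varepsilon)n}.$$

The idea is as follows. If all weights in $D_0$ are of constant order, the likelihood is $e^{-O(m)}$. Now raise the sinks in one set $J_s$ to weight $N$. By (P1), almost every group of roots must then beat its own heavy sink, and the likelihood falls to about $m^{-m}$.

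By (P2), a heavy sink has a parent in only one group among the neighbors of $s$. Lemma A1 uses this to show that a product formula cannot follow the fall for a typical $s$ without a large error at another test point. For $M$ terms, we take $\Theta(\log 2M)$ disjoint copies of $D_0$. Some term must be accurate on a $1/M$ fraction of the test points, and Lemma A2 shows that this is essentially as hard as being accurate on average.

A polynomial range of weights is necessary for a bound of this size. On $[1/\rho,\rho]^n$, every ranking has probability within a factor $\rho^{2n}$ of $1/n!$, so a constant formula has tightness at most $\rho^{4n}$.

The bound also survives the addition of a no-purchase option below all products. If its weight is at most every other weight, it multiplies the probability of each consistent ranking by a factor between $\prod_{i=1}^n\frac{i}{i+1}=\frac1{n+1}$ and $1$. The lower bound therefore loses at most a factor $n+1$.

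### 3.2. Formulas with the Matching Exponent

**Proposition 2.** *For every DAG $D$ with $n$ nodes and every real $k\ge1$, there is a formula $G$ with $M'\le(2n+1)^{n/k}$ terms such that*
$$G(v)\le\lambda_D(v)\le M'\big(e^2(k+4)\big)^nG(v)\qquad\text{for all }v>0.$$
*Consequently, for $2\le M\le e^n$,*
$$\log R_M(n)\le n\log\frac{n}{\log M}+n\log\log(2n+1)+5n.$$

Each term is specified by at most $n/k$ products, whose ancestors are grouped into batches. Within a batch, the weights of products with many remaining ancestors are shared out, as in Section 2.2.1. The two propositions and (1) give the next corollary.

**Corollary 1.** *As $n\to\infty$:*

1. *If $\log(2M)=n^{o(1)}$, and in particular if $M=1$, then $R_M(n)=(n!)^{1-o(1)}$.*
2. *If $M=\lfloor\exp(n^\alpha)\rfloor$ for a fixed $\alpha\in[0,1]$, then $R_M(n)=(n!)^{1-\alpha+o(1)}$.*
3. *If $R_M(n)=e^{O(n)}$, then $M\ge e^{\Omega(n)}$.*

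## 4. Conclusion

The JMV lower bound uses only the reachability sets of a DAG, yet no product formula has a better worst-case exponent. Sums of product formulas improve the exponent at the rate given in Corollary 1. A substantially better uniform guarantee at polynomial cost must therefore restrict the DAGs or the weights, or leave this class of formulas. For example, it could re-optimize the formula at each weight vector.

Our results are asymptotic and worst-case, so they do not contradict the accuracy that JMV observe on grocery data. They do not cover formulas with subtraction or with sums in the numerators. They also leave a gap of $O(n\log\log n)$ in $\log R_M(n)$, which matters when $\log M$ is within a polylogarithmic factor of $n$.

## APPENDIX

**Notation.** For a product formula $F$, we write $H=-\log F$. This function is convex in $\beta=\log v$, because each $\log\ell_k$ is. We write $H_0^*=-\log\lambda_{D_0}\ge0$ and $A=1+\eta^{-2}$. The all-ones vector is $\mathbf 1$.

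## A1. Proof of the Lower Bound

We first exhibit two distributions over weights that the likelihood orders in one way and every product formula orders in the other.

**Lemma A1.** *For fixed $\eta$ and large $m$, there are distributions $P_0,Q_0$ on $[1,m^A]^m$ such that*

(a) $\mathbb E_{P_0}H\le\mathbb E_{Q_0}H$ *for every product formula;*

(b) $\mathbb E_{P_0}H_0^*\ge(1-6\eta-o(1))\,m\log m$ *and* $\mathbb E_{Q_0}H_0^*\le(\eta+o(1))\,m\log m$.

**Proof of Lemma A1.** For $Y\subseteq V$ and $w\in\mathbb R^J_{>0}$, let $(Y,w)$ denote the following weight vector. The roots of vertices in $Y$ have weight $N^A$, the other roots have weight $1$, and the sinks have weights $w$.

Put $K=1+1/\eta$, which is less than $N$ for large $m$. Draw independently:

- a uniform vertex $s$;
- a set $Z\subseteq V$ containing each vertex independently with probability $\eta$;
- a number $z\in[K,N]$ with $\log z$ uniform.

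Let $Y$ consist of $Z$ and all non-neighbors of $s$, including $s$ itself. Let $J'=\{j\in J_s:x(j,s)\in Z\}$. For $t\in[K,N]$, let $w^t$ equal $t$ on $J_s$ and $K$ elsewhere. Obtain $\hat w^t$ from $w^t$ by multiplying the coordinates in $J'$ by $(N/K)^{1/\eta^2}$. The two distributions are the following mixtures.

| Probability | $\frac1{1+3\eta}$ | $\frac\eta{1+3\eta}$ | $\frac\eta{1+3\eta}$ | $\frac\eta{1+3\eta}$ |
|---|---|---|---|---|
| $P_0$ | $(Y,w^N)$ | $(Y,w^z)$ | $(V,K\mathbf 1)$ | $(\emptyset,\mathbf 1)$ |
| $Q_0$ | $(Y,K\mathbf 1)$ | $(Y,\hat w^z)$ | $(\emptyset,K\mathbf 1)$ | $(V,\mathbf 1)$ |

*Part (a).* Write $\partial_j=\partial/\partial w_j$. For $X,U\subseteq V$, define
$$\Delta_j(X\mid U,w)=\partial_jH(U,w)-\partial_jH(U\cup X,w)=\sum_k\theta_kc_{kj}\Big(\frac1{\ell_k(U,w)}-\frac1{\ell_k(U\cup X,w)}\Big).$$
The difference $\ell_k(U\cup X,w)-\ell_k(U,w)$ is a sum of nonnegative constants over $X\setminus U$. Hence $\Delta_j$ is nonnegative, nondecreasing in $X$, and nonincreasing in $U$ and in every coordinate of $w$.

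With $x=x(j,s)$ in each summand,
$$H(Y,w^N)-H(Y,K\mathbf 1)=\int_K^N\sum_{j\in J_s}\partial_jH(Y\cup\{x\},w^t)\,dt+\int_K^N\sum_{j\in J_s}\Delta_j(\{x\}\mid Y,w^t)\,dt.$$
Call the two integrals $I_1$ and $I_2$.

Given $s$ and a neighbor $x$ of $s$, the law of $Y\cup\{x\}$ is the law of $Y$ conditioned on $x\in Z$. Therefore
$$\mathbb EI_1=\frac1\eta\,\mathbb E\int_K^N\sum_{j\in J'}\partial_jH(Y,w^t)\,dt.$$
Convexity in the log-weights gives
$$\eta^{-2}\log(N/K)\;t\sum_{j\in J'}\partial_jH(Y,w^t)\le H(Y,\hat w^t)-H(Y,w^t).$$
Since $z$ has density $1/(t\log(N/K))$, we obtain
$$\mathbb EI_1\le\eta\,\mathbb E\big[H(Y,\hat w^z)-H(Y,w^z)\big]. \tag{A1}$$

By (P2), $V_j\setminus\{x\}\subseteq Y$. So each summand of $I_2$ is at most $\Delta_j(\{x\}\mid V_j\setminus\{x\},K\mathbf 1)$. The interval of integration has length at most $N$, and each $s$ has probability $1/N$. Moreover, $x(j,s)$ runs through $V_j$ as $s$ does. Thus
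$$\mathbb EI_2\le\sum_{j}\sum_{x\in V_j}\Delta_j(\{x\}\mid V_j\setminus\{x\},K\mathbf 1).$$
Order $V_j$, and replace $V_j\setminus\{x\}$ by the set of predecessors of $x$. This can only increase each term. The inner sum then telescopes to $\Delta_j(V_j\mid\emptyset,K\mathbf 1)$, which is at most $\Delta_j(V\mid\emptyset,t\mathbf 1)$ for every $t\in[1,K]$. Averaging over this interval, whose length is $1/\eta$, gives
$$\mathbb EI_2\le\eta\big[H(\emptyset,K\mathbf 1)-H(\emptyset,\mathbf 1)-H(V,K\mathbf 1)+H(V,\mathbf 1)\big]. \tag{A2}$$
Adding (A1) and (A2) and rearranging proves (a).

*Part (b).* Consider $(Y,w^N)$. By (P1), each $x\notin Y$ has its own sink of weight $N$, which its $b$ roots of weight $1$ must all precede. These events involve disjoint sets of clocks, and by (2) each has probability at most $(b/N)^b$. Hence
$$H_0^*(Y,w^N)\ge b\,(N-|Y|)\log(N/b).$$
The graph has average degree $(1-o(1))N$, so $\mathbb E(N-|Y|)=(1-\eta-o(1))N$. The first claim follows from (3) and $(1-\eta)(1-2\eta)/(1+3\eta)\ge1-6\eta$.

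At the first, third, and fourth points of $Q_0$, roots have weight at least $1$ and sinks have weight at most $K$. The ranking is consistent if all roots ring before time $1$ and all sinks ring after it. This gives $H_0^*\le Km$.

At $(Y,\hat w^z)$, every parent of a sink in $J'$ has weight $N^A$, by (P2). So the ranking is consistent if both of the following hold:

- the roots of weight $N^A$ ring before time $N^{-A}$, and the sinks in $J'$ ring after it;
- the other roots ring before time $1/N$, and the other sinks ring after it.

Sinks in $J'$ have weight at most $N^A$, and the other sinks have weight at most $N$. So each clock meets its requirement with probability at least $1/(eN)$, and $H_0^*\le m\log(eN)$. The second claim follows. $\square$

For the next lemma, let $L\ge2$ and $\mathcal B_0=[e^{-L},e^L]^m$. Fix an integer $q\ge2$. The *$q$-padding* of a distribution $Q_0$ on $\mathcal B_0$ draws a uniform vertex of $\mathcal B_0$ with probability $1/q$, takes the point $e^{-L}\mathbf 1$ with probability $1/q$, and otherwise draws from $Q_0$.

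We call the $r$ factors of $\mathcal B_0^r$ *blocks*. A distribution on $\mathcal B_0^r$ is *$d$-close* to the product distribution $Q^r$ if their marginals on any set of at most $d+1$ blocks are within total variation distance $1/d$.

**Lemma A2.** *Let $Q$ be a $q$-padding, $\zeta=\eta/(325q^2)$, and $d\ge96q^2/\zeta^3$ an integer. Suppose that $Q'$ is $d$-close to $Q^r$, and that a product formula satisfies $H\ge0$ on $\mathcal B_0^r$. Then*
$$\mathbb E_{Q'}H\ge(1-\eta)\,\mathbb E_{Q^r}H.$$

**Proof of Lemma A2.** Let $u$ be a uniform vertex of $\mathcal B_0^r$.

*Step 1: We show that $\mathbb EH(u)\le q^2\,\mathbb E_{Q^r}H$.* The mixed second derivatives of $H$ are nonpositive. Hence
$$H(v\vee v')+H(v\wedge v')\le H(v)+H(v'),$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $H\ge0$, each term on the left is at most the right side.

Color the blocks independently and uniformly with $q$ colors. For distinct colors $a,a'$, define $v^{a,a'}$ as follows. It equals $u$ on blocks of color $a$, equals $e^{-L}\mathbf 1$ on blocks of color $a'$, and is drawn independently from $Q_0$ on every other block. Each $v^{a,a'}$ has law $Q^r$, and
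$$u=\bigvee_a\bigwedge_{a'\ne a}v^{a,a'}.$$
So $H(u)\le\sum_{a\ne a'}H(v^{a,a'})$, and the claim follows.

*Step 2: We split $H$ into a linear part and bounded parts.* Rescale the forms so that $\ell_k(\mathbf 1)=1$. Fix one form, and write it as $\ell=\sum_{j\ge0}c_jv_j$ with $v_0=u_0=1$. For $i\ne j$, let $L_{ij}=L$ if $0\in\{i,j\}$ and $L_{ij}=2L$ otherwise. Summing over ordered pairs, put
$$\chi=\sum_{i\ne j}c_ic_j(\cosh L_{ij}-1),\qquad \nu=8\log(1+\chi).$$

We have
$$\ell(u)\,\ell(1/u)-1=\sum_{i\neq j}c_ic_j\big(\cosh\log(u_i/u_j)-1\big).$$
This random variable lies in $[0,\chi]$ and has mean at least $\chi/2$. By concavity of the logarithm, $\mathbb E\log(\ell(u)\ell(1/u))\ge\frac12\log(1+\chi)$. Since $u$ and $1/u$ have the same law,
$$\nu\le32\,\mathbb E\log\ell(u). \tag{A3}$$

We now define an affine function $g$ with nonnegative coefficients and a function $\psi$ with values in $[0,\nu]$ on the box.

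- *Case 1: Some $c_i\ge1/2$.* Put $g=\ell-c_iv_i$ and $\psi=\log(1+g/(c_iv_i))$. We have $c_j/c_i\le4c_ic_j$ and $e^{L_{ij}}\le4(\cosh L_{ij}-1)$. Hence $g/(c_iv_i)\le8\chi$, and $0\le\psi\le\log(1+8\chi)\le\nu$.
- *Case 2: All $c_i<1/2$.* Put $g=\ell$ and $\psi=L+\log g\in[0,2L]$. Here $\sum_{i\ne j}c_ic_j\ge1/2$, so $1+\chi\ge e^L/4$. Since $L\ge2$, this gives $\nu\ge2L$.

In both cases, $\log\ell-\psi$ is affine in $\log v$. Therefore
$$H(v)=a_0+\sum_{j\ge1}a_j\log v_j+\sum_k\theta_k\psi_k(v)$$
for some real numbers $a_j$. By (A3) and $\mathbb E\log u_j=0$,
$$\sum_k\theta_k\nu_k\le32\big(\mathbb EH(u)-H(\mathbf 1)\big)\le32\,\mathbb EH(u).$$
Also $a_0\le\mathbb EH(u)$, because $\psi_k\ge0$. At the vertex that minimizes the linear part, $H\ge0$ gives $L\sum_{j\ge1}|a_j|\le a_0+\sum_k\theta_k\nu_k$. Combining these bounds with Step 1,
$$L\sum_{j\ge1}|a_j|+\sum_k\theta_k\nu_k\le65q^2\,\mathbb E_{Q^r}H. \tag{A4}$$

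*Step 3: We approximate each $\psi$ by a function of $d+1$ blocks.* Write $g=g_0+\sum_{h=1}^rg_h$, where $g_0$ is constant and $g_h$ is linear in block $h$. Let $\omega_h=\max_{\mathcal B_0}g_h$, and order the blocks so that $\omega_1\ge\omega_2\ge\cdots$. The padding ensures that $\mathbb E_Qg_h\ge\omega_h/(2q)$.

Obtain $g'$ from $g$ by replacing $g_h$ with $\mathbb E_Qg_h$ for all $h>d$. Obtain $\psi'$ from $\psi$ by replacing $g$ with $g'$. Then $\psi'$ depends on at most $d+1$ blocks. It lies in $[0,\nu]$, since it is the value of $\psi$ at another point of the box. (In Case 1, the coordinate $v_i$ does not occur in $g$ and is left unchanged.)

We claim that, under both $Q'$ and $Q^r$,
$$\Pr\big(|g-g'|>\zeta g\big)\le\zeta. \tag{A5}$$
If $r\le d$ or $\omega_d=0$, then $g'=g$ and there is nothing to prove. Otherwise, put $\omega_h'=\min(\omega_h,\omega_d)$ and $W=\sum_h\omega'_h\ge d\,\omega_d$. For any functions $f_h$ of block $h$ with values in $[0,\omega'_h]$, closeness on pairs of blocks gives
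$$\mathbb E\Big(\sum_h(f_h-\mathbb E_Qf_h)\Big)^2\le\sum_h(\omega'_h)^2+\frac{2W^2}{d}\le\frac{3W^2}{d}.$$
So this sum exceeds $\zeta W/(4q)$ in absolute value with probability at most $48q^2/(\zeta^2d)\le\zeta/2$.

We apply this twice. First take $f_h=g_h\omega'_h/\omega_h\le g_h$, with $f_h=0$ if $\omega_h=0$. Since $\sum_h\mathbb E_Qf_h\ge W/(2q)$, we get $g\ge W/(4q)$ except with probability $\zeta/2$. Next take $f_h=g_h$ for $h>d$ and $f_h=0$ otherwise. This gives $|g-g'|\le\zeta W/(4q)$ except with probability $\zeta/2$. Together these prove (A5).

When $|g-g'|\le\zeta g$, we have $|\psi-\psi'|\le\zeta\nu$. In Case 1, this holds because $y\mapsto\log(1+y)$ is increasing, concave, and zero at $0$. In Case 2, it holds because $|\psi-\psi'|\le2\zeta$ and $\nu\ge4$. Hence $\mathbb E|\psi-\psi'|\le2\zeta\nu$ under both distributions.

By closeness, the two means of $\psi'$ differ by at most $\nu/d\le\zeta\nu$. So the two means of $\psi$ differ by at most $5\zeta\nu$. The two means of each $\log v_j$ differ by at most $2L/d\le5\zeta L$. By (A4),
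$$|\mathbb E_{Q'}H-\mathbb E_{Q^r}H|\le325\,\zeta q^2\,\mathbb E_{Q^r}H=\eta\,\mathbb E_{Q^r}H.\qquad\square$$

**Proof of Proposition 1.** Let $\eta=\varepsilon/15$, so that $A=1+\eta^{-2}$. Let $q=\lceil2(2A+1)/\eta\rceil$. Choose $d\ge q$ as in Lemma A2, and put $\gamma=\log(1+1/d)/(d+2)$. These constants depend only on $\varepsilon$. Set
$$r=\big\lceil(1+\gamma^{-1}\log M)/\eta\big\rceil,\qquad m=\lfloor n/r\rfloor.$$
Then $\log(2M)\le r=O_\varepsilon(\log 2M)$. So $m\le\mu$, and as $\mu\to\infty$ we have $m\to\infty$ and
$$rm\log m=(1-o(1))\,n\log\mu. \tag{A6}$$

Let $D$ consist of $r$ disjoint copies of $D_0$ and $n-rm$ isolated nodes. We fix the weights of the isolated nodes at $1$. The likelihood of $D$ is the product of the likelihoods of the copies.

Put $L=A\log m$. Let $P$ and $Q$ be the $q$-paddings of the distributions $P_0$ and $Q_0$ of Lemma A1. On $\mathcal B_0$, every ranking has probability at least $m^{-(2A+1)m}$, so $0\le H_0^*\le(2A+1)m\log m$. For large $m$, Lemma A1(b) then gives
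$$\mathbb E_PH_0^*\ge(1-8\eta)\,m\log m,\qquad\mathbb E_QH_0^*\le3\eta\,m\log m. \tag{A7}$$
Lemma A1(a) remains true for $P$ and $Q$, since both received the same padding. Applying it to one block at a time, with the other blocks fixed, gives
$$\mathbb E_{P^{r'}}H\le\mathbb E_{Q^{r'}}H \tag{A8}$$
for every product formula on any number $r'$ of blocks.

Let $G$ be an $M$-term formula with tightness $R$ on $\mathcal B_0^r$. Since $m\le\mu$, it suffices to bound $R$ from below. Rescale $G$ so that $\lambda_D/R\le G\le\lambda_D$ on this box. Every term is then at most $\lambda_D$, and at each point some term is at least $\lambda_D/(RM)$. So for some term $F$, the set
$$\mathcal G=\{v\in\mathcal B_0^r:F(v)\ge\lambda_D(v)/(RM)\}$$
satisfies $Q^r(\mathcal G)\ge1/M$.

For a set $I$ of blocks and an assignment $y$ to those blocks, let $\pi(I,y)$ be the probability of $\mathcal G$ when the other blocks are drawn independently from $Q$. Choose $(I,y)$ so that $e^{-\gamma|I|}\pi(I,y)$ is at least $e^{-\gamma}$ times its supremum over all such pairs. Comparison with $I=\emptyset$ gives $|I|\le1+\gamma^{-1}\log M\le\eta r$. So $r'=r-|I|\ge(1-\eta)r$ blocks remain.

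Let $Q'$ be $Q^{r'}$ conditioned on the event that $y$ and the remaining blocks form a point of $\mathcal G$. On a set $I'$ of at most $d+1$ remaining blocks, the density of $Q'$ with respect to the product distribution is
$$\frac{\pi(I\cup I',(y,y'))}{\pi(I,y)}\le e^{\gamma(d+2)}=1+\frac1d.$$
Hence $Q'$ is $d$-close to $Q^{r'}$.

Let $H$ be the negative logarithm of the product formula $F(y,\cdot)/\prod_{h\in I}\lambda_{D_0}(y_h)$. Let $H^*$ be the sum of $H_0^*$ over the remaining blocks. Then $H\ge H^*\ge0$ on $\mathcal B_0^{r'}$, and $H\le H^*+\log(RM)$ almost surely under $Q'$. Lemma A2, (A8), and (A7) give
$$\log(RM)+\mathbb E_{Q'}H^*\ \ge\ \mathbb E_{Q'}H\ \ge\ (1-\eta)\,\mathbb E_{Q^{r'}}H\ \ge\ (1-\eta)\,\mathbb E_{P^{r'}}H^*\ \ge\ (1-9\eta)\,r'm\log m.$$
On the other hand, (A7) and closeness on single blocks give
$$\mathbb E_{Q'}H^*\le\Big(3\eta+\frac{2A+1}{d}\Big)r'm\log m\le4\eta\,r'm\log m.$$
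Thus $\log(RM)\ge(1-14\eta)\,rm\log m$. Since $\log M\le n/\mu$, (A6) yields $\log R\ge(1-15\eta)\,n\log\mu$ for all large $\mu$. $\square$

## A2. Proof of the Upper Bound

A *chain* is a set of nodes that is totally ordered by reachability. Fix $v>0$. For $t\in\mathbb R^n_{\ge0}$, define
$$T_j(t)=\max_{\text{chains }C\subseteq\Theta(j)}\ \sum_{i\in C}t_i,\qquad\Lambda(t)=\sum_jv_jT_j(t).$$
The function $\Lambda$ is nondecreasing, convex, and positively homogeneous.

We use the following first-order condition twice. If $\tau>0$ maximizes $\sum_{i\in X}\log t_i$ over a convex subset of $\mathbb R^X_{\ge0}$, then every $t$ in that subset satisfies
$$\sum_{i\in X}t_i/\tau_i\le|X|. \tag{A9}$$

**Lemma A3.** *For every $t>0$, we have $\lambda_D(v)\ge e^{-\Lambda(t)}\prod_iv_it_i$. Moreover, some $t^*>0$ satisfies $\Lambda(t^*)=n$ and $\lambda_D(v)\le\prod_iv_it_i^*$.*

**Proof of Lemma A3.** We have $T_j=t_j+\max_{(i,j)\in D}T_i$, where an empty maximum is $0$. So $t\mapsto T(t)$ is a piecewise linear bijection from $\mathbb R^n_{\ge0}$ onto the clock values consistent with $D$. In a topological order of the nodes, its Jacobian matrix is triangular with unit diagonal. Therefore
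$$\lambda_D(v)=\prod_iv_i\int_{\mathbb R^n_{\ge0}}e^{-\Lambda(t)}\,dt.$$
Restricting the integral to the box between $0$ and a given $t$ proves the first claim.

For the second, let $t^*$ maximize $\sum_i\log t_i$ over the compact convex set $\{t\ge0:\Lambda(t)\le n\}$. Then $\Lambda(t^*)=n$. By (A9) and homogeneity, $\Lambda(t)\ge\sum_it_i/t_i^*$ for all $t\ge0$. So the integral is at most $\prod_it^*_i$. $\square$

**Proof of Proposition 2.** *Step 1: We define the terms.* Consider a list $B_1,\dots,B_p$ of nonempty sets of nodes, possibly with $p=0$, whose total size is at most $n/k$. Put $U_1=\mathcal N$, and for $a\le p$ define
$$X_a=U_a\cap\bigcup_{y\in B_a}\Theta(y),\qquad U_{a+1}=U_a\setminus X_a,\qquad W_a=\{j:|\Theta(j)\cap U_a|>k\}.$$
Put $X_{p+1}=U_{p+1}$ and $W_{p+1}=\emptyset$. Call the list a *plan* if $X_1,\dots,X_p$ are nonempty.

A plan can be written as a word of length $\lfloor n/k\rfloor$. Each letter is either a blank or a node with a flag that says whether it starts a new set. So the number $M'$ of plans is at most $(2n+1)^{n/k}$.

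For $a\le p$, let $\mathcal K_a$ be the set of vectors in $\mathbb R^{X_a}_{\ge0}$ whose sum on every chain in $X_a$ is at most $1$. Let $(\tau_i)_{i\in X_a}$ maximize $\sum_i\log t_i$ over $\mathcal K_a$. For $i\in X_a$, define
$$\ell_i'(v)=v(\Psi(i)\setminus W_a),\qquad \ell_i''(v)=\frac{v(W_a)}{|X_a|\,\tau_i},\qquad \ell_i=\ell_i'+\ell_i'',$$
with $\ell_i''=0$ if $a=p+1$. Each $\ell_i$ has a positive coefficient on $v_i$. The term of the plan is
$$F(v)=e^{-2n}\prod_i\frac{v_i}{\ell_i(v)}.$$
Its coefficients depend only on $D$ and the plan.

*Step 2: Every term is a lower bound.* Fix $v$, and put $t_i=1/\ell_i(v)$. Consider a node $j$ and a chain $C\subseteq\Theta(j)$. If $j\in W_a$, then
$$\sum_{i\in C\cap X_a}t_i\le\frac{|X_a|}{v(W_a)}\sum_{i\in C\cap X_a}\tau_i\le\frac{|X_a|}{v(W_a)}.$$
Therefore
$$T_j(t)\le\sum_{a:\,j\in W_a}\frac{|X_a|}{v(W_a)}+\sum_{a:\,j\notin W_a}\ \sum_{i\in X_a\cap\Theta(j)}t_i.$$
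Multiplying by $v_j$ and summing over $j$ gives $\Lambda(t)\le\sum_a|X_a|+\sum_it_i\ell_i'(v)\le2n$. By Lemma A3, $F(v)\le\lambda_D(v)$.

*Step 3: At every $v$, some term is accurate.* Take $t^*$ from Lemma A3 and write $T_j=T_j(t^*)$, so that $\sum_jv_jT_j=n$. We build a plan in rounds, with $U_a$ the set of nodes not yet removed at the start of round $a$.

If no node $j$ has $|\Theta(j)\cap U_a|>k$, we stop and set $p=a-1$. Otherwise, let $\rho_a=\min_{j\in W_a}T_j$. While some node $y$ with $T_y\le2\rho_a$ has more than $k$ unremoved nodes in $\Theta(y)$, we add $y$ to $B_a$ and remove those nodes.

Each round adds at least one node, and each added node removes more than $k$ nodes. So the result is a plan. The rule for ending a round gives $\rho_{a+1}>2\rho_a$.

We first bound the contribution of the forms $\ell_i'$. Fix $j$, and let $a$ be the first index with $j\notin W_a$. Every $i$ for which $v_j$ occurs in $\ell'_i$ lies in $\Theta(j)\cap U_a$. This set has at most $k$ elements; for $a=p+1$, that follows from the stopping rule. Each such $i$ has $t_i^*\le T_j$. Hence
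$$\sum_it_i^*\ell'_i(v)\le k\sum_jv_jT_j=kn.$$

We next bound the contribution of the forms $\ell_i''$. A chain in $X_a$, with $a\le p$, lies in $\Theta(y)$ for any $y\in B_a$ reachable from its last element. So the restriction of $t^*/(2\rho_a)$ to $X_a$ belongs to $\mathcal K_a$. By (A9),
$$\sum_it_i^*\ell_i''(v)\le\sum_{a\le p}2\rho_a\,v(W_a)=2\sum_jv_j\sum_{a:\,j\in W_a}\rho_a\le4\sum_jv_jT_j=4n.$$
The last inequality holds because the $\rho_a$ at least double, and $\rho_a\le T_j$ whenever $j\in W_a$.

By the inequality of arithmetic and geometric means, $\prod_it_i^*\ell_i(v)\le(k+4)^n$. Lemma A3 now gives $\lambda_D(v)\le(e^2(k+4))^nF(v)$.

Let $G$ be the average of the $M'$ terms. Steps 2 and 3 prove the first assertion. For the second, take $k=n\log(2n+1)/\log M\ge1$. Then $M'\le M\le e^n$ and $k+4\le5k$, so
$$\log R_M(n)\le n\log k+(3+\log5)\,n\le n\log\frac{n}{\log M}+n\log\log(2n+1)+5n.\qquad\square$$
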